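# Katyusha X at the Midpoint: A Short Proof of Acceleration for Sum-of-Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu's `KatyushaX` inserts a momentum step between epochs of SVRG. It minimizes a convex average of non-convex functions at an accelerated rate. We give a short, self-contained proof of its two convergence theorems, for the same algorithms and parameters and with constants at least as good.

The proof uses one inequality about the *midpoint* of an epoch's input and output. This inequality does not involve strong convexity, and each theorem follows from it in a few lines, without a mirror-descent sequence or a coupling lemma. Proximal terms, mini-batches, unequal upper and lower smoothness, and non-uniform sampling are all covered.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)=\psi(x)+f(x)=\psi(x)+\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1.1}$$

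where $\psi$ and $f$ are convex, while the smooth components $f_i$ need not be. Allen-Zhu [1] proved that a particular momentum step, taken once per epoch, accelerates SVRG [11] on this *sum-of-nonconvex* problem. We give a simpler proof of that result.

### 1.1 Motivating Example

Shift-and-invert methods for PCA [10] repeatedly solve (1.1) with $\psi=0$ and $f_i(x)=\frac12x^\top(\mu I-a_ia_i^\top)x+c^\top x$. The shift $\mu$ exceeds the top eigenvalue of $\frac1n\sum_i a_ia_i^\top$, which makes $f$ convex. A component is non-convex as soon as $\|a_i\|^2>\mu$.

### 1.2 Known Approaches

**Reductions.** Variance reduction for (1.1) was studied in [3, 10, 19]. It can be accelerated through inexact proximal point methods [9, 15], at the price of logarithmic factors. RECAPP [6] avoids such factors in its reduction by using a multilevel Monte Carlo estimator. These approaches concern algorithms other than `KatyushaX`.

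**Linear Coupling.** The simplest earlier proof that we know is the original one [1]. It has three stages.

1. An epoch is shown to resemble a gradient step. The strong convexity of $f$ and of $\psi$ is tracked separately through the stochastic iterations.
2. Each version of `KatyushaX` is rewritten as a three-sequence method, whose third sequence performs regularized mirror descent.
3. A linear-coupling lemma in the style of [2] combines two instances of the epoch bound with the mirror-descent bound.

The preconditioned [16], distributed [14] and decentralized [17] extensions build on the same framework.

### 1.3 Our Main Result

Starting from $y_{-1}=y_0=x_0$, `KatyushaX` computes a point $x_{k+1}$ and then $y_{k+1}=\mathtt{SVRG}^{\mathtt{1ep}}(x_{k+1})$, for $k=0,\dots,K-1$. Its two versions use

$$\mathtt{KatyushaX}^{s}:\qquad x_{k+1}=\frac{\frac32y_k+\frac12x_k-(1-\tau)y_{k-1}}{1+\tau},\tag{1.2}$$

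$$\mathtt{KatyushaX}^{w}:\qquad x_{k+1}=\frac{(3k+1)y_k+(k+1)x_k-(2k-2)y_{k-1}}{2k+4}.\tag{1.3}$$

For $L$-smooth components, the main theorems of [1] read as follows.

**Theorem 1** (informal). *For $\sigma$-strongly convex $F$, $\mathtt{KatyushaX}^s$ reaches expected error $\varepsilon$ after $O\big((n+n^{3/4}\sqrt{L/\sigma})\log\frac1\varepsilon\big)$ component gradients.*

**Theorem 2** (informal). *For convex $F$, $\mathtt{KatyushaX}^w$ reaches expected error $\varepsilon$ after $O\big(n+n^{3/4}\sqrt{L/\varepsilon}\big)$ component gradients.*

We prove their formal versions, [1, Theorems 4.3 and 4.6, Corollaries 4.4 and 4.7]. Two observations shorten the argument.

**The midpoint makes coupling unnecessary.** An epoch from $x$ to $y$, with expected total step length $\lambda$, satisfies

$$\boxed{\ \mathbb E\Big[\lambda F(y)+\big\|\tfrac{x+y}{2}-u\big\|^2\Big]\le\lambda F(u)+\|x-u\|^2\quad\text{for every }u.\ }$$

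No error term remains to be cancelled. We use the expression on the left as the potential, and apply the inequality once per epoch. The same midpoint appears in (1.2), since $\frac32y_k+\frac12x_k=y_k+\frac{x_k+y_k}2$.

**Strong convexity is not needed inside an epoch.** We take $u$ on the segment from the previous output to the minimizer. Strong convexity along this one segment already gives the full linear rate.

Thus stage 1 reduces to its merely convex case. Stages 2 and 3 are replaced by a one-line rearrangement of (1.2) or (1.3), followed by convexity.

### 1.4 Our Side Results

**(1) A smaller constant.** The leading constant in the linear rate drops from $2$ to $\frac32$.

**(2) Weaker curvature assumptions.** Only the sum $F$ has to be strongly convex, which can happen when neither $f$ nor $\psi$ is. The complexity in Theorem 1 even holds under quadratic growth around a unique minimizer (Remark 4.3).

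### 1.5 Other Related Works

Several ingredients are borrowed, although we prove each one that we use.

- The algorithms and the variance bounds are from [1]; see also [3]. The single-iteration estimate is standard for proximal stochastic gradient methods (compare [22] and [1, Lemma 3.2]).
- The boxed inequality is equivalent, by the parallelogram law, to the case $\sigma=0$ of [1, Theorem 3.1]. Our contribution is its midpoint form and the short derivation of both theorems from this case alone.
- Geometric epoch lengths come from SCSG [13]. Our summation over an epoch is in the spirit of the analysis of loopless SVRG [12].
- Comparing against a convex combination of the last iterate and the minimizer is a classical way to analyze accelerated proximal gradient methods such as FISTA [5]; see Tseng [21], Chambolle and Dossal [7], and Chambolle and Pock [8].

For deterministic momentum under quadratic growth, see [4] and its references. Lower bounds under average smoothness are in [23], and a second-order analogue of the problem is studied in [20].

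### 1.6 Roadmap

Section 2 fixes the setting. Section 3 proves the midpoint inequality, and Section 4 deduces both theorems. Section 5 treats non-uniform sampling.

## 2 Preliminaries

The norm is Euclidean. A differentiable function $g$ is *$L$-smooth* if $\nabla g$ is $L$-Lipschitz. It is *$(\ell_1,\ell_2)$-smooth* if, for all $x,y$,

$$-\tfrac{\ell_2}2\|y-x\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\tfrac{\ell_1}2\|y-x\|^2 .$$

### 2.1 Problem Formulation

In (1.1) we assume that:

1. $\psi$ is proper, closed and convex, and $F$ has a minimizer $x^*$;
2. $f$ is convex and $L$-smooth;
3. every $f_i$ is $(\ell_1,\ell_2)$-smooth, with $\ell_2\ge\ell_1>0$.

### 2.2 Normalization

The coefficients in each of (1.2) and (1.3) sum to one, so the algorithms commute with translations. **In all proofs we therefore take $x^*=0$ and $F(x^*)=0$.** In particular, $F\ge0$.

If $F$ is $\sigma$-strongly convex, then

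$$F\big((1-\tau)y\big)\le(1-\tau)F(y)-\tfrac\sigma2\tau(1-\tau)\|y\|^2\qquad(y\in\operatorname{dom}F,\ 0\le\tau\le1).\tag{2.1}$$

Dividing by $1-\tau$ and letting $\tau\to1$ gives $F(y)\ge\frac\sigma2\|y\|^2$. In the setting of [1], $f$ and $\psi$ are $\sigma_f$- and $\sigma_\psi$-strongly convex, and (2.1) holds with $\sigma=\sigma_f+\sigma_\psi$.

## 3 Midpoint Analysis of SVRG

Fix a mini-batch size $b\in[n]$, a mean epoch length $m\ge1$ and a step size $\eta>0$. Write

$$p=1/m,\qquad\lambda=m\eta .$$

> **Algorithm 1** $\mathtt{SVRG}^{\mathtt{1ep}}(x)$
>
> 1. Set $w_0=x$. Independently of everything else, draw $M$ with $\Pr[M=t]=p(1-p)^t$ for $t\ge0$.
> 2. For $t=0,\dots,M$, draw a multiset $S_t$ of $b$ independent uniform indices, and set
> $$\widetilde\nabla_t=\nabla f(x)+\frac1b\sum_{i\in S_t}\big(\nabla f_i(w_t)-\nabla f_i(x)\big),$$
> $$w_{t+1}=\arg\min_z\Big\{\eta\psi(z)+\eta\langle\widetilde\nabla_t,z\rangle+\tfrac12\|z-w_t\|^2\Big\}.$$
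> 3. Return $y=w_{M+1}$.

For the analysis, we let the sequence $(w_t)$ run forever, independently of $M$. Write $\mathbb E_t$ for expectation over $S_t$ given the past. The components enter only through the bounds

$$\mathbb E_t\widetilde\nabla_t=\nabla f(w_t),\qquad\mathbb E_t\|\widetilde\nabla_t-\nabla f(w_t)\|^2\le Q\|w_t-x\|^2 .\tag{3.1}$$

Lemma 3.2 verifies them with $Q=\ell_1\ell_2/b$. From now on we impose the step-size condition of [1],

$$\eta\le\min\Big\{\frac1{2L},\frac1{2\sqrt{Qm}}\Big\},\qquad\text{that is,}\qquad\eta L\le\tfrac12\ \text{ and }\ \eta^2Q\le\tfrac p4 .\tag{3.2}$$

**Theorem 3.1** (midpoint inequality). *Assume (3.1) and (3.2). For all fixed $x\in\mathbb R^d$ and $u\in\operatorname{dom}F$, the output $y=\mathtt{SVRG}^{\mathtt{1ep}}(x)$ satisfies*

$$\mathbb E\Big[\lambda F(y)+\big\|\tfrac{x+y}2-u\big\|^2\Big]\le\lambda F(u)+\|x-u\|^2 .$$

**Interpretation.** An exact proximal gradient step of length $\lambda/2\le1/L$ satisfies the same inequality with $y$ in place of the midpoint. An epoch allows $\lambda$ to be much larger than $1/L$, provided that distance is measured halfway back to the snapshot $x$.

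### 3.1 Proof Details

*Proof of Theorem 3.1.* **One iteration.** Write $w=w_t$, $w^+=w_{t+1}$ and $e=\widetilde\nabla_t-\nabla f(w)$. Since $w^+$ minimizes a $1$-strongly convex function,

$$\eta\big(\psi(w^+)-\psi(u)\big)+\eta\langle\widetilde\nabla_t,w^+-u\rangle\le\tfrac12\|w-u\|^2-\tfrac12\|w^+-u\|^2-\tfrac12\|w^+-w\|^2 .$$

Smoothness and convexity of $f$ at $w$, together with $\eta L\le\frac12$, give

$$\eta\big(f(w^+)-f(u)\big)\le\eta\langle\nabla f(w),w^+-u\rangle+\tfrac14\|w^+-w\|^2 .$$

Add the two, and use $-\eta\langle e,w^+-w\rangle-\frac14\|w^+-w\|^2\le\eta^2\|e\|^2$. The remaining term $-\eta\langle e,w-u\rangle$ has mean zero. Hence (3.1) and (3.2) yield

$$\mathbb E_t\Big[\eta\big(F(w^+)-F(u)\big)+\tfrac12\|w^+-u\|^2\Big]\le V(w):=\tfrac12\|w-u\|^2+\tfrac p4\|w-x\|^2 .\tag{3.3}$$

**The whole epoch.** Let $G(z)=\lambda\big(F(z)-F(u)\big)+\frac12\|z-u\|^2-\frac14\|z-x\|^2$. By the parallelogram law,

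$$\lambda F(z)+\big\|\tfrac{x+z}2-u\big\|^2=G(z)+\lambda F(u)+\tfrac12\|x-u\|^2 .$$

So $G$ is bounded below, and the theorem asserts that $\mathbb E\,G(y)\le\frac12\|x-u\|^2=V(x)$.

The bracket in (3.3) equals $pG(w^+)+(1-p)V(w^+)+\frac{p^2}4\|w^+-x\|^2$. Therefore

$$p\,\mathbb E\,G(w_{t+1})\le\mathbb E\,V(w_t)-(1-p)\,\mathbb E\,V(w_{t+1}).$$

These expectations are finite because each iterate takes finitely many values. Multiply by $(1-p)^t$ and telescope. Since $V\ge0$,

$$\sum_{t=0}^{T}p(1-p)^t\,\mathbb E\,G(w_{t+1})\le V(x)\qquad\text{for every }T .$$

As $G$ is bounded below, the left side tends to $\mathbb E\,G(y)$ when $T\to\infty$. $\square$

**Lemma 3.2.** *Algorithm 1 satisfies (3.1) with $Q=\ell_1\ell_2/b$.*

*Proof.* Let $w=w_t$, $h=w-x$ and $g_i=\nabla f_i(w)-\nabla f_i(x)$. The estimator is unbiased, and by independence its variance is at most $\frac1{bn}\sum_i\|g_i\|^2$. For $L$-smooth components this already gives $Q=L^2/b$.

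In general, $f_i+\frac{\ell_2}2\|\cdot\|^2$ is $(\ell_1+\ell_2,0)$-smooth. Co-coercivity of its gradient¹ gives $\|g_i+\ell_2h\|^2\le(\ell_1+\ell_2)\langle g_i+\ell_2h,h\rangle$, that is,

$$\|g_i\|^2\le\ell_1\ell_2\|h\|^2-(\ell_2-\ell_1)\langle g_i,h\rangle .$$

Average over $i$, and use $\ell_2\ge\ell_1$ and $\langle\nabla f(w)-\nabla f(x),h\rangle\ge0$. $\square$

> ¹ This textbook fact [18, Theorem 2.1.5] says that if $\phi$ is $(\beta,0)$-smooth and $s=\nabla\phi(w)-\nabla\phi(x)$, then $\|s\|^2\le\beta\langle s,w-x\rangle$. To prove it, evaluate the linear lower bound from $x$ and the quadratic upper bound from $w$ at the point $w-s/\beta$. This gives $\frac1{2\beta}\|s\|^2\le\phi(w)-\phi(x)-\langle\nabla\phi(x),w-x\rangle$. Add the same inequality with $x$ and $w$ exchanged.

## 4 Acceleration

### 4.1 The Potential

Let $\tau_k=\tau$ for $\mathtt{KatyushaX}^s$ (for $k\ge-1$), and $\tau_k=\frac2{k+2}$ for $\mathtt{KatyushaX}^w$ (for $k\ge0$). Recalling that $x^*=0$, define

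$$u_k=(1-\tau_k)y_k,\qquad d_k=\frac{x_k+y_k}2-u_{k-1},\qquad\Phi_k=\lambda F(y_k)+\|d_k\|^2 .$$

Let $\mathcal F_k$ denote the history of the first $k$ epochs. It determines $x_{k+1}$ and $u_k$, so Theorem 3.1 states that

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\lambda F(u_k)+\|x_{k+1}-u_k\|^2 .\tag{4.1}$$

It remains to bound the right side by a multiple of $\Phi_k$. This step is deterministic.

### 4.2 Strongly Convex Case

**Theorem 4.1.** *Assume (3.1) and (3.2), and let $F$ be $\sigma$-strongly convex with $\sigma>0$. Then $\mathtt{KatyushaX}^s$ with $0<\tau\le\min\{\frac12,\frac{\sqrt{m\eta\sigma}}2\}$ satisfies*

$$\mathbb E[F(y_K)-F(x^*)]\le\frac{3/2}{(1+\tau)^K}\big(F(x_0)-F(x^*)\big).$$

*Proof.* We may assume $F(x_0)<\infty$. Subtracting $u_k$ from (1.2) gives $x_{k+1}-u_k=\frac{d_k+\tau\cdot\tau y_k}{1+\tau}$. By convexity of $\|\cdot\|^2$,

$$\|x_{k+1}-u_k\|^2\le\frac{\|d_k\|^2}{1+\tau}+\tau^3\|y_k\|^2 .\tag{4.2}$$

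By (2.1), with $\lambda\sigma\ge4\tau^2$ and $1-\tau\ge\frac12$,

$$\lambda F(u_k)\le(1-\tau)\lambda F(y_k)-\tau^3\|y_k\|^2 .\tag{4.3}$$

Add the two. Since $1-\tau\le\frac1{1+\tau}$, inequality (4.1) gives $\mathbb E\,\Phi_{k+1}\le\mathbb E\,\Phi_k/(1+\tau)$.

Finally, $d_0=\tau x_0$ and $\tau^2\|x_0\|^2\le\frac{\lambda\sigma}4\|x_0\|^2\le\frac\lambda2F(x_0)$. So $\Phi_0\le\frac32\lambda F(x_0)$, while $\Phi_K\ge\lambda F(y_K)$. $\square$

### 4.3 Weakly Convex Case

As in [1], this name refers to convex $F$ with no strong convexity assumed.

**Theorem 4.2.** *Assume (3.1) and (3.2). For $K\ge1$, $\mathtt{KatyushaX}^w$ satisfies*

$$\mathbb E[F(y_K)-F(x^*)]\le\frac{4\|x_0-x^*\|^2}{(K+1)^2m\eta}.$$

*Proof.* For $k\ge1$, subtracting $u_k=\frac k{k+2}y_k$ from (1.3) gives $x_{k+1}-u_k=\frac{k+1}{k+2}d_k$. By convexity,

$$F(u_k)\le\tfrac k{k+2}F(y_k)\le\big(\tfrac{k+1}{k+2}\big)^2F(y_k).$$

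So (4.1) gives $(k+2)^2\,\mathbb E\,\Phi_{k+1}\le(k+1)^2\,\mathbb E\,\Phi_k$. For $k=0$ we have $x_1=x_0$ and $u_0=0$, so (4.1) gives $\mathbb E\,\Phi_1\le\|x_0\|^2$. Hence $\lambda\,\mathbb E F(y_K)\le\mathbb E\,\Phi_K\le4\|x_0\|^2/(K+1)^2$. $\square$

*Remark 4.3* (quadratic growth). Suppose that, instead of being strongly convex, $F$ only satisfies $F(y)-F(x^*)\ge\frac\sigma2\|y-x^*\|^2$ for all $y$. With $\tau$ as in Theorem 4.1, we have $\tau^3\|y_k\|^2\le\frac\tau2\lambda F(y_k)$. Plain convexity then gives (4.3) with the factor $1-\frac\tau2$ in place of $1-\tau$. Since $\frac1{1+\tau}\le1-\frac\tau2$, Theorem 4.1 holds with $(1-\frac\tau2)^K$ in place of $(1+\tau)^{-K}$.

### 4.4 Gradient Complexity

Take² $m=\max\{\lceil n/b\rceil,2\}$, and choose the largest $\eta$ and $\tau$ allowed above. Let $T_{\mathsf{grad}}$ be the expected number of component gradients computed, and put

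$$C=\sqrt{Lbn}+(\ell_1\ell_2)^{1/4}n^{3/4},\qquad\Delta=F(x_0)-F(x^*).$$

**Corollary 4.4.** *Expected error at most $\varepsilon$ is reached with*

$$T_{\mathsf{grad}}=O\Big(\Big(n+\frac C{\sqrt\sigma}\Big)\log\frac\Delta\varepsilon\Big)\quad\text{by }\mathtt{KatyushaX}^s\ \ (\text{for }\sigma>0,\ \varepsilon\le\Delta/2),$$

$$T_{\mathsf{grad}}=O\Big(n+\frac{C\,\|x_0-x^*\|}{\sqrt\varepsilon}\Big)\quad\text{by }\mathtt{KatyushaX}^w .$$

*If $b$ gradients are computed at a time, the expected number of parallel iterations obeys the same bounds divided by $b$.*

*Proof.* We have $n\le mb\le2n$. In expectation, an epoch therefore costs $n+2bm\le5n$ gradients and $O(n/b)$ parallel iterations. Moreover,

$$\frac1\lambda=\max\Big\{\frac{2L}m,\,2\sqrt{\frac Qm}\Big\}\le\frac{2Lb}n+2\sqrt{\frac{\ell_1\ell_2}n},\qquad\text{so}\qquad\frac n{\sqrt\lambda}\le\sqrt2\,C .$$

Theorem 4.1 requires $O\big((1+1/\sqrt{\lambda\sigma})\log\frac\Delta\varepsilon\big)$ epochs, and Theorem 4.2 requires $O\big(1+\|x_0-x^*\|/\sqrt{\lambda\varepsilon}\big)$. $\square$

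Theorems 1 and 2 are the case $b=1$ and $\ell_1=\ell_2=L$.

> ² Version 1 of [1] prints "min" in the definition of $m$, although its analysis uses $m\ge2$ and $m\approx n/b$. Theorems 3.1, 4.1 and 4.2 above hold for every $m\ge1$.

## 5 Non-Uniform Sampling

Replace assumption 3 of Section 2.1 by $L_i$-smoothness of $f_i$, with $L_i>0$, and let $\overline L^2=\frac1n\sum_iL_i^2$. Following [1, Section 5], sample index $i$ with probability $q_i=L_i^2/(n\overline L^2)$, and use

$$\widetilde\nabla_t=\nabla f(x)+\frac1b\sum_{i\in S_t}\frac{\nabla f_i(w_t)-\nabla f_i(x)}{nq_i}.$$

This estimator is unbiased, and its variance is at most

$$\frac1b\sum_{i=1}^n\frac{L_i^2}{n^2q_i}\|w_t-x\|^2=\frac{\overline L^2}b\|w_t-x\|^2 .$$

So (3.1) holds with $Q=\overline L^2/b$. Theorems 3.1, 4.1 and 4.2 apply unchanged, and Corollary 4.4 holds with $C=\sqrt{Lbn}+\overline L^{1/2}n^{3/4}$.
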